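# Sub-Exponentially Growing Polynomial Systems Are Cascades: Structure and Closed-Loop Identification without Excitation Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time polynomial systems with additive disturbances under the sub-exponential input-to-state growth property used in recent work on closed-loop identification. We prove that this property holds exactly when a linear change of coordinates turns the system into a feedforward cascade of marginally stable linear blocks. Sub-exponential growth is therefore always polynomial. For unconstrained inputs, both this property and input-to-state stability can be decided by linear algebra. We then show that regularised least squares needs no excitation assumption on these systems. Under any bounded feedback with an exploratory input, and with possibly degenerate noise, it converges at a polynomial rate modulo the directions in which the regressor decays exponentially. If the noise has a density, the states grow like $t^p$ and the basis has degree $k$, then the rate is $t^{-\eta/2}$ with $\eta=(2p+1)^{-k}$, up to a logarithm. No estimator improves this exponent in the worst case.

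## 1 Introduction

Least squares is the standard way to learn a linearly parametrised system from one trajectory. Its error depends on both ends of the spectrum of the Gramian, and it converges when the smallest eigenvalue outgrows the logarithm of the largest [3]. For non-explosive linear systems, both eigenvalues can be controlled from the system matrices, so stability is not required [4, 5].

The nonlinear theory is less complete. Finite-sample bounds typically assume stability [6, 7], or bounded features together with actively planned inputs [8]. Musavi et al. [9] show that random exploration suffices for real-analytic basis functions. They use bounded non-degenerate noise and local input-to-state stability to keep the trajectory in a compact set.

Siriya, Zhu, Nešić and Pu [1] treat unstable systems with unbounded noise by means of two hypotheses, which also underlie their adaptive controller [2]. *Sub-exponential input-to-state growth* limits the largest eigenvalue, and *regional* or *global excitation* makes the smallest one grow. This leaves two questions.

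The first is which systems have the growth property. Only a sufficient Lyapunov condition is given in [1]. The second is whether excitation must be assumed at all. Global excitation fails as soon as the basis contains $1$ and $x_1$, or $x_1$ and $x_1x_2$, while regional excitation helps only until the trajectory leaves the region. The case where excitation must propagate through the dynamics is posed in [1] as an open problem.

We answer both questions for polynomial systems, in three steps.

Firstly, we classify the polynomial systems of sub-exponential input-to-state growth, in every dimension and degree. They are exactly the feedforward cascades of marginally stable linear blocks. This also classifies the input-to-state stable polynomial systems, and those whose moments grow sub-exponentially under Gaussian noise.

Secondly, we prove that regularised least squares (RLS) converges on these systems under arbitrary bounded feedback with an exploratory input. The trajectory may diverge and the noise may be degenerate. The only exceptional directions are those in which the regressor decays exponentially. For accessible systems with a linearly independent basis there are none, and the bound is non-asymptotic.

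Thirdly, for noise with a density, we find the exact worst-case exponent of the convergence rate for the coefficients of each degree. Bounded feedback can slow learning far below $t^{-1/2}$, but it cannot stop it.

The closest structural results we know are the following. Scalar polynomial autoregressions are known to be destabilised by unbounded noise [10]. Polynomial maps are triangularisable if their Jacobian is strongly nilpotent [11] or, in the plane, everywhere Schur stable [12]. Cascades admit finite-dimensional linear lifts [13]. The multivariate results start from an algebraic hypothesis on the Jacobian, whereas we start only from the size of trajectories.

Sec. 2 describes the system and the estimator. Sec. 3 states the results and Sec. 4 gives examples. Proofs are in Sec. 5, and Sec. 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, the induced norm of an operator, and the Euclidean norm of the coefficients of a polynomial. Also, $|\zeta|_G^2=\zeta^\top G\zeta$, and $\rho(A)$ is the spectral radius. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Positive constants $c,C$ may change from line to line. In the results on estimation they do not depend on time, the failure probability, the initial state or the feedback, unless we say otherwise.

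## 2 Problem Setup

The plant is
$$X(t+1)=F(X(t),U(t))+W(t+1),\qquad F:=f+\theta_*^\top\psi, \tag{1}$$
with $X(0)=x_0\in\mathbb R^n$ and $U(t)\in\mathbb R^m$. The Borel maps $f$ and $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ are known, and $\theta_*\in\mathbb R^{d\times n}$ is unknown. The input is
$$U(t)=\alpha(t)+S(t), \tag{2}$$
where $S(t)$ is an exploratory input. The feedback $\alpha(t)$ is any measurable function of $X(0),\dots,X(t),S(0),\dots,S(t-1)$. It may be adaptive, discontinuous and non-stabilising.

Put $Z(t)=\psi(X(t-1),U(t-1))$ and $G(t)=\gamma I+\sum_{i=1}^tZ(i)Z(i)^\top$, with $\gamma>0$. The RLS estimate is
$$\hat\theta(t)=G(t)^{-1}\sum_{i=1}^t Z(i)\big(X(i)-f(X(i-1),U(i-1))\big)^\top. \tag{3}$$

**Assumption 1** (Noise). The sequences $W$ and $S$ are i.i.d. and independent of each other. The law $\mu_w$ of $W(t)$ is centred and $\sigma_w^2$-sub-Gaussian. The law $\mu_s$ of $S(t)$ has a density.

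**Assumption 2** (Bounded controls). For all $t$, $|\alpha(t)|\le u_{\max}/2$ and $|S(t)|\le u_{\max}/2$.

**Assumption 3** (Polynomial model). The maps $f$ and $\psi$ are polynomials in $(x,u)$ of degree at most $D$, where $D\ge1$.

Let $\phi(t,\xi,\mathbf u,\mathbf w)$ be the solution of $x^+=F(x,u)+w$ from $\xi$, under deterministic inputs $u(0),\dots,u(t-1)$ and disturbances $w(1),\dots,w(t)$. Let $\mathbb U\subseteq\mathbb R^m$ be non-empty.

**Assumption 4** (Sub-exponential input-to-state growth on $\mathbb U$). There are $\chi_1,\dots,\chi_4,\sigma_1,\sigma_2\in\mathcal K_\infty$ and $c_1\geq0$, with $\ln\chi_1(r)$, $\ln\chi_3(r)$, $\ln\sigma_2(r)$ and $\ln\chi_4(r^2)$ all $o(r)$, such that
$$|\phi(t,\xi,\mathbf u,\mathbf w)|\le\chi_1(t)+\chi_2(|\xi|)+\chi_3\Big(\sum_i\sigma_1(|u(i)|)\Big)+\chi_4\Big(\sum_i\sigma_2(|w(i)|)\Big)+c_1$$
for all $t$, all $\xi\in\mathbb R^n$, and all $u(i)\in\mathbb U$ and $w(i)\in\mathbb R^n$.

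**Remark 1.** This is [1, Ass. 2] with the state and disturbance sets equal to $\mathbb R^n$, as in both examples of [1]. It is a property of $F$ and $\mathbb U$ alone. We keep all of $\mathbb R^n$ in it even when the actual noise law $\mu_w$ is degenerate.

## 3 Main Results

Sec. 3.1 determines which systems satisfy Ass. 4. Sec. 3.2 uses the answer to bound the estimation error.

### 3.1 Structure of Sub-Exponentially Growing Systems

**Definition 1** (Marginally stable cascade). The map $F$ is a *marginally stable cascade on $\mathbb U$* if there are linear coordinates $x=(x_1,\dots,x_r)$, with vector blocks $x_i$, such that
$$F_i(x,u)=A_i(u)x_i+h_i(x_1,\dots,x_{i-1},u),\qquad u\in\mathbb U, \tag{4}$$
and the products $A_i(u_k)\cdots A_i(u_1)$ are bounded uniformly over $k$ and $u_1,\dots,u_k\in\mathbb U$.

If $\mathbb U=\mathbb R^m$, each $A_i$ is a bounded polynomial and hence constant.

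**Theorem 1** (Classification). *Under Ass. 3, the following are equivalent.*

*(a) Ass. 4 holds on $\mathbb U$.*

*(b) There is a state $\xi$ such that $\ln(1+M_R(t))=o(t)$ for every $R>0$, where*
$$M_R(t):=\sup\{|\phi(t,\xi,\mathbf u,\mathbf w)|:\ u(i)\in\mathbb U,\ |u(i)|\le R,\ |w(i)|\le R\}.$$

*(c) $F$ is a marginally stable cascade on $\mathbb U$.*

*(d) There are $C,p$ such that, for all $t,\xi,\mathbf w$ and all inputs in $\mathbb U$,*
$$|\phi(t,\xi,\mathbf u,\mathbf w)|\le C\Big(1+t+|\xi|+\sum_i|u(i)|+\sum_i|w(i)|\Big)^p. \tag{5}$$

*In (d) one can take $p=1+D+\dots+D^n$.*

Thus intermediate growth does not occur, and the sub-exponential and polynomial growth hypotheses of [1] coincide for polynomial systems.

The coordinates in (4) can be computed. Let $J=\partial F/\partial x$ and $A=J(0,0)$. Let $\mathcal J$ be the finite set of matrices that multiply the non-constant monomials in $J(x,u)$. Define
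$$E_0=\mathbb R^n,\qquad E_{j+1}=\operatorname{span}\{A^lBx:\ 0\le l<n,\ B\in\mathcal J,\ x\in E_j\}.$$
The system is *input-to-state stable* (ISS) [14] if $|\phi(t,\xi,\mathbf u,\mathbf w)|\le\beta(|\xi|,t)+\chi(\sup_i|u(i)|+\sup_i|w(i)|)$ for some $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$.

**Corollary 1** (Rank test). *Suppose Ass. 3 holds and $\mathbb U=\mathbb R^m$.*

*(i) Ass. 4 holds if and only if $E_n=\{0\}$ and $\rho(A)\le1$.*

*(ii) If $F(0,0)=0$, the system is ISS if and only if $E_n=\{0\}$ and $\rho(A)<1$.*

*For rational coefficients, both properties are decidable in polynomial time.*

By comparison, deciding asymptotic stability of polynomial differential equations is NP-hard [15].

One might suspect that Thm. 1 only reflects the worst-case nature of Ass. 4. The same class arises from a purely stochastic requirement.

**Proposition 1** (Moments). *Suppose Ass. 1–3 hold and $F(x,u)=F_0(x)+B_0u$. Suppose $\mu_w$ has a density that is bounded away from zero on bounded sets. Fix any feedback and any $x_0$. Then $\ln(1+\mathbb E|X(t)|^q)=o(t)$ for every $q\ge1$ if and only if $F$ is a marginally stable cascade.*

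**Remark 2.** Adding a bounded term to $F$, such as a saturation or a sinusoid, does not affect Ass. 4. Indeed, the term can be absorbed into $w$ in (b) and (d), and (d)⇒(a)⇒(b) holds for every map.

The classification does not extend to analytic maps. The system $x^+=x+x/\ln^2(e+x^2)+w$ satisfies (b), yet has solutions with $\ln x(t)$ of order $t^{1/3}$. Nor does it extend to continuous time, where $\dot x=-x^3+w$ is ISS.

### 3.2 Error Bounds without Excitation Assumptions

Throughout, $T_0(\delta,x_0):=1+|x_0|+\ln(1/\delta)$ for $\delta\in(0,1)$.

#### 3.2.1 Arbitrary Process Noise

Define the random subspace on which the Gramian stays bounded,
$$\mathcal D:=\Big\{\zeta\in\mathbb R^d:\ \sum_{t\ge1}|\zeta^\top Z(t)|^2<\infty\Big\}.$$

**Definition 2** (Accessibility). The system is *accessible* if, for some $\xi$ and $l$, the set
$$\{\phi(l,\xi,\mathbf u,\mathbf w):\ u(i)\in\mathbb R^m,\ w(i)\in\operatorname{supp}\mu_w\}$$
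is not contained in the zero set of a non-zero polynomial.

It suffices that this set has non-empty interior for a single $\xi$, which need not be $x_0$.

**Theorem 2** (Convergence of RLS). *Suppose Ass. 1–4 hold with $\mathbb U=\mathbb R^m$. There is $\eta>0$, depending only on $n$ and $D$, such that the following hold for every feedback and every $x_0$.*

*(i) Almost surely, $\zeta^\top Z(t)\to0$ exponentially for all $\zeta\in\mathcal D$, and*
$$\big|\operatorname{proj}_{\mathcal D^\perp}(\hat\theta(t)-\theta_*)\big|=O\Big(\sqrt{\ln(t)/t^{\eta}}\Big).$$

*(ii) Suppose also that the system is accessible and the entries of $\psi$ are linearly independent. Then $\mathcal D=\{0\}$ almost surely. With probability at least $1-\delta$,*
$$|\hat\theta(t)-\theta_*|\le C\sqrt{\ln(t/\delta)/t^\eta}\qquad\text{for all $t$ with } t^\eta\ge CT_0(\delta,x_0).$$

For this class, Thm. 2 settles the question in [1] about excitation that propagates through the dynamics.

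The subspace $\mathcal D$ can be truly random. Take $x_1^+=x_1/2$ and $x_2^+=x_2+x_1u$, with $U=S$, no process noise and $x_1(0)=1$. Then $x_2$ has a random limit $x_\infty$, and for $\psi=(1,x_2)$ the space $\mathcal D$ is spanned by $(-x_\infty,1)$.

#### 3.2.2 Process Noise with a Density

Here the exponent can be found exactly, and $f$ need not be polynomial. Let $\psi$ have degree at most $k$ in $x$. Let $\Delta_j(t)$ be the part of the polynomial $(\hat\theta(t)-\theta_*)^\top\psi(x,u)$ that is homogeneous of degree $j$ in $x$. Given $p>0$, put
$$\eta_j:=(2p+1)^{j-k},\qquad j=0,\dots,k.$$

**Theorem 3** (Rates by degree). *Suppose Ass. 1 and 2 hold and $\mu_w$ has a density. Let the entries of $\psi$ be linearly independent polynomials of degree at most $k$ in $x$. Suppose the state coordinates on which $\psi$ depends satisfy (5) with exponent $p$ whenever $|u(i)|\le u_{\max}$. Then, with probability at least $1-\delta$,*
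$$|\Delta_j(t)|\le C\sqrt{\ln(t/\delta)/t^{\eta_j}}\qquad\text{for all $j,t$ with }t^{\eta_j}\ge CT_0(\delta,x_0). \tag{6}$$
*In particular, $|\hat\theta(t)-\theta_*|$ satisfies the bound in (6) with $j=0$.*

By Thm. 1, the growth hypothesis follows from Ass. 3 and Ass. 4 on the ball of radius $u_{\max}$. The top-degree coefficients converge at the rate $\sqrt{\ln(t)/t}$ that [1] obtains under global excitation. Each lower degree divides the exponent by $2p+1$. The next result shows that this loss is unavoidable.

**Theorem 4** (Optimality). *Fix integers $p,k\ge1$. There are $f$, $\psi$, $\mu_w$, $\mu_s$, $u_{\max}$, a bounded parameter set $\Theta$ and $c>0$ with the following properties. Every $\theta_*\in\Theta$ satisfies Ass. 3, Ass. 4 on $\mathbb R^m$, and the hypotheses of Thm. 3 with common constants. For every $j\le k$ and every large $T$, there is a static state feedback satisfying Ass. 2 such that, from $x_0=0$, every estimator using the data up to time $T$ has*
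$$\sup_{\theta_*\in\Theta}\mathbb P\big(|\Delta_j(T)|\ge cT^{-\eta_j/2}\big)\ge\tfrac13 .$$

## 4 Examples

The first example applies the rank test. The second satisfies no regional excitation condition, and the third is the system behind Thm. 4.

### 4.1 Example 1: Two Planar Systems

Let $F(x)=x/2+(x_1-x_2)^2(1,1)^\top$. Each coordinate feeds back nonlinearly into itself. However, $E_1=\operatorname{span}\{(1,1)\}$ and $E_2=\{0\}$, so the system is ISS.

Now let $F(x)=(x_1/2,\ x_1x_2)$. Without disturbances, the origin is globally asymptotically stable. However, $E_1=E_2=\operatorname{span}\{(0,1)\}$, so Ass. 4 fails. By Prop. 1, non-degenerate Gaussian noise of any size makes some moment grow exponentially along a sequence of times. No bounded additive feedback prevents this.

### 4.2 Example 2: A Divergent System with One Noise Channel

Consider
$$x_1^+=x_1+u+w,\qquad x_2^+=x_2+x_1^2,\qquad x_3^+=x_3+x_1x_2,$$
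with scalar Gaussian $w$ and $f=0$. Let $\psi$ list all monomials of degree at most two in $(x,u)$.

Under every feedback, $|X_1(t)|\geq1$ has conditional probability bounded away from zero. Hence $X_2(t)\to\infty$ almost surely, and results for bounded trajectories do not apply. Regional excitation [1, Def. 2] fails at every state $\bar x$, because the polynomial $x_3-\bar x_3$ vanishes at $\bar x+W$.

The system is a marginally stable cascade. From the origin it reaches every point $(c,\ a^2+b^2,\ a^2b)$ in three steps, so it is accessible. Thm. 2(ii) therefore gives non-asymptotic bounds on all coefficients, under every bounded feedback.

### 4.3 Example 3: Integrator Chains Tracking Ramps

Take $k$ chains of $p$ integrators. Each has its own input, with dynamics $\xi_l^+=\xi_l+\xi_{l+1}$ for $l<p$ and $\xi_p^+=\xi_p+u$, and output $\xi_1$. Call the outputs $y=(y_1,\dots,y_k)$. Add a further integrator $\tau^+=\tau+u$ with its own input, and a coordinate
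$$z^+=\vartheta^\top\psi(y),$$
where $\psi$ lists the monomials in $y$ of degree at most $k$. The set $\Theta$ consists of the matrices whose $z$-column is some $\vartheta\in[-1,1]^d$ and whose other columns vanish.

All coordinates of $W$ and $S$ are independent. The noise on $z$ is standard normal, and all other coordinates are uniform on $[-1/8,1/8]$. Each such system is a marginally stable cascade, and $y$ satisfies (5) with exponent $p$.

The integrator $\tau$ receives the feedback $[\tau]+1-\tau$, where $[\cdot]$ is the nearest integer. Then $[\tau(t)]=t$, so a static feedback has access to the time.

Fix $j$ and $T$. Set $k'=k-j$, $\lambda=T^{\eta_j}$ and $s_i=\lambda^{(2p+1)^{i-1}}$ for $1\le i\le k'+1$. Thus $s_{k'+1}=T$. Choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Chain $i$ tracks the reference
$$r_i(t)=s_i^p\,\varphi(t/s_i)\quad(i\le k'),\qquad r_i(t)=0\quad(i>k').$$

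With $\nabla$ the forward difference, its feedback is
$$\nabla^pr_i(t)+H\big(\xi-(r_i,\nabla r_i,\dots,\nabla^{p-1}r_i)(t)\big),$$
where $H$ is a fixed stabilising gain. For large $T$, the tracking error starts at zero and follows a stable linear recursion with bounded forcing. Hence
$$|y_i(t)-r_i(t)|\le C\quad\text{for all }t, \tag{7}$$
with $C$ independent of $T$.

Since $|\nabla^pr_i|\le\sup|\varphi^{(p)}|$, the feedback is bounded along all trajectories, independently of $T$. Saturating it at that level gives Ass. 2 without changing any trajectory. Sec. 5.3 shows that this feedback proves Thm. 4.

## 5 Proofs

Sec. 5.1 proves the structural results, Sec. 5.2 the error bounds, and Sec. 5.3 the lower bound.

### 5.1 Proofs for the Structure of Sub-Exponentially Growing Systems

We use two lemmas, proved in Sec. 5.1.1. The first says that a polynomial system cannot stretch much without escaping. It resembles known bounds on the multipliers of one-variable complex polynomials [16]. The second is a classical trace argument from the theory of simultaneous triangularisation [17].

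**Lemma 1** (Bounded multipliers). *Suppose Ass. 3 and Thm. 1(b) hold. For all $k$, $y_i\in\mathbb R^n$ and $u_i\in\mathbb U$, the product $\Pi=J(y_k,u_k)\cdots J(y_1,u_1)$ satisfies $\rho(\Pi)\le D^k$.*

**Lemma 2** (Traces control norms). *Let $\mathfrak S$ be a semigroup of real square matrices that contains $I$ and has no non-trivial common invariant subspace. There are $B_1,\dots,B_e\in\mathfrak S$ and $C$ such that $|M|\le C\max_j|\operatorname{tr}(B_jM)|$ for all $M\in\mathfrak S$.*

**Proof of Thm. 1.** Substituting the bound $R$ into Ass. 4 gives (a)⇒(b). Taking $\sigma_1=\sigma_2=\mathrm{Id}$ and each $\chi_i$ a multiple of $r^p$ gives (d)⇒(a).

*(b)⇒(c), Step 1.* Take a maximal chain of subspaces invariant under all $J(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb U$. In adapted coordinates, $J$ is block lower triangular. Its $i$th diagonal blocks $J_i(x,u)$, together with $I$, generate a semigroup $\mathfrak S_i$ to which Lem. 2 applies.

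A product of $k$ such blocks is a diagonal block of a product of $k$ Jacobians. By Lem. 1, its trace is at most $nD^k$ in modulus. The matrices $B_j$ of Lem. 2 are fixed products, of length at most $k_0$, say. Therefore
$$|J_i(x,u)|\le CnD^{k_0+1}\qquad\text{for all }x\in\mathbb R^n,\ u\in\mathbb U.$$
A bounded polynomial is constant, so $J_i(x,u)=A_i(u)$. Since $\partial F_i/\partial x_l=0$ for $l>i$, we obtain (4).

*Step 2.* Let $\Pi=A_i(u_k)\cdots A_i(u_1)$. Apply $u_1,\dots,u_k$ periodically from time $1$, with no disturbance after $w(1)$. Compare the solutions from $\xi$ with $w(1)=0$ and with $w(1)=v$, where $v$ is supported on block $i$. Their first $i-1$ blocks agree, and at time $1+kj$ their $i$th blocks differ by $\Pi^jv$. So (b) gives $\rho(\Pi)\le1$. All traces on $\mathfrak S_i$ are then at most $n$ in modulus, and $\mathfrak S_i$ is bounded by Lem. 2.

*(c)⇒(d).* Let $E$ be the expression in parentheses in (5). Suppose the first $i-1$ blocks are bounded by $CE^{p'}$ up to time $t$, with $p'\ge1$. Then $|h_i|\le CE^{Dp'}$ up to time $t$. Variation of constants bounds block $i$ by $CE^{Dp'+1}$. Induction from $p'=1$ gives (5) with the stated $p$. ∎

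**Proof of Cor. 1.** (i) In a cascade with constant diagonal blocks, $A$ is block lower triangular and each $B\in\mathcal J$ is strictly so. Hence $E_n=\{0\}$ and $\rho(A)=\max_i\rho(A_i)\le1$.

Conversely, the $E_j$ are nested and $A$-invariant, and $BE_j\subseteq E_{j+1}$ for $B\in\mathcal J$. If $E_n=\{0\}$, refine them to a maximal chain of $A$-invariant subspaces. In adapted coordinates, $J$ is block lower triangular with constant irreducible diagonal blocks. Such blocks are diagonalisable over $\mathbb C$, so their powers are bounded when $\rho(A)\le1$. Now apply Thm. 1.

(ii) ISS implies (b), so $F$ is a cascade. With zero inputs and disturbances and an initial state supported on block $i$, we have $x_i(t)=A_i^tx_i(0)$. This must tend to zero, so $\rho(A_i)<1$.

Conversely, each block is a Schur stable linear system driven by $h_i+w_i$, where $h_i$ is continuous and vanishes at the origin. It is therefore ISS with respect to $(x_1,\dots,x_{i-1},u,w_i)$. A cascade of ISS systems is ISS [14].

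Finally, each $E_j$ with $j\leq n$ has a basis of columns of products of at most $n^2$ matrices from $\mathcal J\cup\{A\}$. Successive rank computations find these bases in polynomial time. The eigenvalues of a rational matrix can also be located relative to the unit circle in polynomial time. ∎

**Proof of Prop. 1.** For a cascade, (5) bounds every moment by a polynomial in $t$.

For the converse, let $x(t)$ be the solution of $x^+=F_0(x)+w$ from $x_0$, viewed as a function of $\mathbf w$. Given the past, $B_0U(t-1)+W(t)$ has density at least some $c_R>0$ on $[-R,R]^n$. Hence
$$\int_{[-R,R]^{nt}}|x(t)|^q\,d\mathbf w\le c_R^{-t}\,\mathbb E|X(t)|^q\le c_R^{-t}e^{o(t)}, \tag{8}$$
where $c_R$ does not depend on $q$. We also use the $L^q$ Markov inequality [18]: for $R,q\ge1$, a univariate polynomial $P$ of degree at most $N$ satisfies $\|P'\|_{L^q[-R,R]}\le C_qN^2\|P\|_{L^q[-R,R]}$.

Let $\Pi=J(y_k)\cdots J(y_1)$, and extend the $y_i$ periodically. Let $\bar J_i$ be the average of $J$ on $Q_i=y_i+[-\varepsilon,\varepsilon]^n$. Put $\bar\Pi=\bar J_k\cdots\bar J_1$ and $t=1+kj$.

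The map $\mathbf w\mapsto(x(1),\dots,x(t))$ is a volume-preserving bijection. The preimage of $Q_1\times\dots\times Q_t$ lies in $[-R,R]^{nt}$ for some $R\geq 1$ independent of $t$. On this preimage,
$$\partial x(t)/\partial w(1)=J(x(t-1))\cdots J(x(1))$$
has average $\bar\Pi^j$. Apply Jensen's inequality, then the Markov inequality in each coordinate of $w(1)$, and then (8). This gives
$$(2\varepsilon)^{nt}|\bar\Pi^j|^q\le\int_{[-R,R]^{nt}}\Big|\frac{\partial x(t)}{\partial w(1)}\Big|^qd\mathbf w\le C_qD^{2qt}c_R^{-t}e^{o(t)} .$$
Take roots, and let $j\to\infty$, then $q\to\infty$, and then $\varepsilon\to0$. We obtain $\rho(\Pi)\le D^{2k}$. Step 1 above now yields (4), with constant irreducible blocks $A_i$.

In these coordinates, $x_i(t)$ is affine in $w_i(1)$ with derivative $A_i^{t-1}$. Use (8) in these coordinates with $R=1$, and the Markov inequality with $N=1$. This gives $|A_i^{t-1}|^q\le C_qc^{-t}e^{o(t)}$, with $c$ independent of $q$. Hence $\rho(A_i)\le1$, and irreducibility makes the powers of $A_i$ bounded. ∎

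#### 5.1.1 Proofs of Supporting Results

**Proof of Lem. 1.** Extend $y_i$ and $u_i$ periodically. Put $u(0)=u_1$. For $i\ge1$, put $u(i)=u_i$ and $w(i+1)=y_{i+1}-F(y_i,u_i)$. For $z\in y_1+[-1,1]^n$, put $w(1)=z-F(\xi,u(0))$. All these inputs and disturbances are bounded by a single $R$.

The state at time $1+kj$ is a polynomial in $z$ of degree at most $D^{kj}$. It is bounded by $M_R(1+kj)$ on the cube, and its Jacobian at $z=y_1$ is $\Pi^j$.

Bernstein's inequality [19] states that $|P'(0)|\le N\max_{[-1,1]}|P|$ when $\deg P\le N$. Applied along each coordinate, it bounds every entry of $\Pi^j$ by $D^{kj}M_R(1+kj)$. Taking $j$th roots and using (b) proves the claim. ∎

**Proof of Lem. 2.** Choose $B_1,\dots,B_e\in\mathfrak S$ spanning the algebra $\mathfrak A=\operatorname{span}\mathfrak S$. It suffices to show that $M\mapsto\max_j|\operatorname{tr}(B_jM)|$ is a norm on $\mathfrak A$.

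Suppose it vanishes at $M$ while $Mx\ne0$ for some $x$. The invariant subspace $\mathfrak AMx$ is non-zero, so it is the whole space. Thus $BMx=x$ for some $B\in\mathfrak A$. But $\operatorname{tr}((BM)^l)=0$ for all $l\ge1$, so $BM$ is nilpotent. This is a contradiction. ∎

### 5.2 Proofs for the Error Bounds

The first lemma is [20, Thm. 2], applied to each column. The other three are proved in Sec. 5.2.1. Lem. 5 adapts the small-ball and covering method of [5, 1] to an excitation level that varies with both state and direction.

**Lemma 3** (Data-dependent bound). *Under Ass. 1, with probability at least $1-\delta$, for all $t$ and every column $\zeta$ of $\hat\theta(t)-\theta_*$,*
$$|\zeta|_{G(t)}\le\sigma_w\sqrt{\ln\det(G(t)/\gamma)+2\ln(n/\delta)}+\sqrt\gamma\,|\theta_*|.$$

**Lemma 4** (Anti-concentration under feedback). *Suppose Ass. 1 and 2 hold. Let $Y_1,\dots,Y_l$ be consecutive terms of $U(0),W(1),U(1),W(2),\dots$. Let $\nu=\nu_1\otimes\dots\otimes\nu_l$, where $\nu_j=\mu_s$ if $Y_j$ is an input and $\nu_j=\mu_w$ otherwise. Condition on the noise and exploratory inputs generated before $Y_1$. Then every real polynomial $Q$ of degree at most $D'$ satisfies*
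$$\mathbb P\big(|Q(Y_1,\dots,Y_l)|\ge c\|Q\|_{L^2(\nu)}\big)\ge c,$$
*where $c>0$ depends only on $l,D',\mu_s,\mu_w$ and $u_{\max}$.*

**Lemma 5** (Gramian lower bound). *Let $Z(t)$ and seminorms $\kappa_t$ on $\mathbb R^d$ be adapted to a filtration $\mathcal G_t$. Suppose that, for some $L$ and $c_0>0$ and all $t\geq1$ and $\zeta$,*
$$\mathbb P\Big(\max_{1\le l\le L}|\zeta^\top Z(t+l)|\ge c_0\kappa_t(\zeta)\ \Big|\ \mathcal G_t\Big)\ge c_0. \tag{9}$$
*Fix $b>0$. For each integer $s\ge8L$, the following implication holds with probability at least $1-Ce^{-cs}$. If $|Z(t)|\le s^b$ and $\kappa_t(\cdot)\le s^b|\cdot|$ for all $t\le s$, then*
$$|\zeta|_{G(s)}\ge c\sqrt s\min_{s/2\le t\le s}\kappa_t(\zeta)\qquad\text{for all }\zeta. \tag{10}$$

**Lemma 6** (Choice of time scale). *Let $g$ be non-decreasing, and let $a_0,\dots,a_k\ge0$ and $K,s_0\ge1$. Suppose that, for every $i$ and every integer $s\ge s_0$,*
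$$g(s)\ge\sqrt s\Big(a_i-K\sum_{l>i}s^{p(l-i)}a_l\Big).$$
*Then $g(t)\ge c\,t^{\eta_j/2}a_j$ whenever $t^{\eta_j}\ge2s_0$, where $\eta_j=(2p+1)^{j-k}$ and $c$ depends only on $K$ and $k$.*

Lem. 6 takes the place of uniform excitation. Each direction is excited on a time scale of its own, before the state is large enough to hide it.

**A common event.** Put $\bar X(t)=F(X(t-1),U(t-1))$. Since $\mathbb Ee^{|W(1)|}<\infty$, we have $\sum_{i\le s}|W(i)|\le Cs$ except with probability $e^{-s}$. In that case, for $s\ge|x_0|$, (5) gives
$$|X(t)|+|\bar X(t)|\le Cs^p,\qquad 1\le t\le s. \tag{11}$$
In Thm. 3, (11) refers only to the coordinates on which $\psi$ depends.

In both proofs below, (11) implies the premise of the implication in Lem. 5 for a fixed $b$. Once (9) is verified, we sum the failure probabilities over $s\ge s_0:=CT_0(\delta,x_0)$ and use Lem. 3. This gives an event $\mathcal E_\delta$ of probability at least $1-\delta$. On it, for all $s\ge s_0$, we have (10), (11), $|W(s)|\le Cs$, and
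$$|\zeta|^2_{G(s)}\le C\ln(s/\delta)\quad\text{for each column $\zeta$ of }\hat\theta(s)-\theta_*. \tag{12}$$

We treat Thm. 3 first, since it is simpler.

**Proof of Thm. 3.** Let $P_\zeta=\zeta^\top\psi$. Let $\kappa_t(\zeta)$ be the coefficient norm of the polynomial $(w,u)\mapsto P_\zeta(\bar X(t)+w,u)$. This is a version of Hörmander's weight $\tilde P$ [21]. Let $\mathcal G_t$ be generated by $W(i)$ and $S(i)$ for $i<t$.

We have $\zeta^\top Z(t+1)=P_\zeta(\bar X(t)+W(t),U(t))$. Since $\mu_w\otimes\mu_s$ has a density, its $L^2$ norm is equivalent to the coefficient norm on polynomials of bounded degree. Lem. 4 therefore gives (9) with $L=1$.

Let $a_i$ be the norm of the part of $P_\zeta$ of degree $i$ in $x$. Translation by $\bar x$ changes that part by at most $C\sum_{l>i}|\bar x|^{l-i}a_l$ in norm. On $\mathcal E_\delta$, for $s\ge s_0$ and $t\le s$, (11) then gives
$$\kappa_t(\zeta)\ge a_i-K\sum_{l>i}s^{p(l-i)}a_l$$
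for a constant $K$. By (10), Lem. 6 applies to $g(s)=C|\zeta|_{G(s)}$. Thus $|\zeta|_{G(t)}\ge ct^{\eta_j/2}a_j$ for all $\zeta$, whenever $t^{\eta_j}\ge2s_0$.

Combining this with (12) proves (6). Linear independence gives $|\zeta|\le C\max_ja_j$, which proves the last statement. ∎

**Proof of Thm. 2.** *Step 1: a finite-dimensional lift.* By Thm. 1, we may assume (4) with constant $A_i$. Give the variables in block $i$ the weight $(D+1)^{i-1}$. Then $h_i(\cdot,u)$ has smaller weighted degree than $x_i$.

Let $\mathcal V$ be the space of complex polynomials in $x$ of weighted degree at most $\ell=D(D+1)^{n-1}$, and let $N=\dim\mathcal V$. For $v=(u,w)\in\mathbb R^m\times\operatorname{supp}\mu_w$, define
$$(T_vP)(x)=P(F(x,u)+w).$$
For $P\neq0$, the difference $T_vP-P(A_1x_1,\dots,A_rx_r)$ has smaller weighted degree than $P$. Hence each $T_v$ acts on $\mathcal V$, as in the lift of [13]. Moreover, all $T_v$ induce the same map on each successive quotient of the filtration by weighted degree.

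Triangularising these common maps gives a basis in which all $T_v$ are upper triangular with the same diagonal. For a word $\mathbf v=(v_1,\dots,v_l)$, put $T_{\mathbf v}=T_{v_1}\cdots T_{v_l}$. Then $(T_{\mathbf v}P)(x)=P(\phi(l,x,\mathbf v))$.

Let $\mathcal A$ be the span of all $T_{\mathbf v}$, including the identity. Let $\mathcal R\subset\mathcal A$ be the ideal of elements with zero diagonal, so that $\mathcal R^N=0$. If $\mathbf v$ and $\mathbf v'$ have equal length, then $T_{\mathbf v}-T_{\mathbf v'}$ lies in $\mathcal R$ and lowers weighted degree.

Define the seminorm $\|P\|_x=\max\{|(BP)(x)|:B\in\mathcal A,\ |B|\le1\}$. For $B\in\mathcal A$, it satisfies
$$|P(x)|\le\|P\|_x\le C(1+|x|)^\ell|P|,\qquad\|BP\|_x\le|B|\,\|P\|_x. \tag{13}$$

*Step 2: the small-ball bound.* Write $\zeta^\top\psi(x,u)=\sum_\beta P_{\zeta,\beta}(x)u^\beta$, with $P_{\zeta,\beta}\in\mathcal V$. Set $\kappa_t(\zeta)=\max_\beta\|P_{\zeta,\beta}\|_{X(t)}$. Let $\mathcal G_t$ be generated by $W(i)$ for $i\le t$ and $S(i)$ for $i<t$.

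Fix finitely many words whose operators span $\mathcal A$, all of length less than some $L$. Given $\mathcal G_t$, there are an index $\beta$ and one such word $\mathbf v^*$, of length $l$, with
$$\kappa_t(\zeta)\le C\,|P_{\zeta,\beta}(\phi(l,X(t),\mathbf v^*))|.$$
Consider $Q(\mathbf v,u)=\zeta^\top\psi(\phi(l,X(t),\mathbf v),u)$, a polynomial of bounded degree. The quantity inside the modulus is the coefficient of $u^\beta$ in $Q(\mathbf v^*,u)$.

Let $\nu=(\mu_s\otimes\mu_w)^{\otimes l}\otimes\mu_s$. A polynomial that is null in $L^2(\nu)$ vanishes for all input values and all noise values in $\operatorname{supp}\mu_w$, because $\mu_s$ has a density. The coefficient above is thus a fixed linear functional that vanishes on null polynomials. By finite dimensionality it is at most $C\|Q\|_{L^2(\nu)}$.

Since $\zeta^\top Z(t+l+1)=Q(U(t),W(t+1),\dots,U(t+l))$, Lem. 4 gives (9).

*Step 3: quantities that persist.* Fix a sample path in $\mathcal E_\delta$ with all $W(t)\in\operatorname{supp}\mu_w$. In Steps 3 and 4, constants may depend on this path. Call a sequence *negligible* if it is $O(e^{-ct})$ for some $c>0$. Define
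$$\mathcal N=\{P\in\mathcal V:\|P\|_{X(t)}\text{ is negligible}\},\qquad\mathcal V_j=\{P\in\mathcal V:\mathcal R^{j+1}P\subseteq\mathcal N\}.$$
With $\mathcal R^0=\mathcal A$, these form a chain of $\mathcal A$-invariant subspaces
$$\mathcal N=\mathcal V_{-1}\subseteq\mathcal V_0\subseteq\dots\subseteq\mathcal V_{N-1}=\mathcal V.$$
By finite dimensionality, the decay is uniform on the unit ball of $\mathcal N$. We claim that, for some negligible sequence $\varepsilon_t$,
$$\|P\|_{X(t)}\ge c\operatorname{dist}(P,\mathcal N)-\varepsilon_t|P|\qquad\text{for all }P\in\mathcal V_0. \tag{14}$$

Fix one of the operators $T_v$ and call it $T_*$. On $\mathcal V_0/\mathcal N$ the ideal $\mathcal R$ acts as zero, so every $T_v$ acts as $T_*$. The product of the factors $T_*-\lambda I$ over the distinct eigenvalues $\lambda$ lies in $\mathcal R$. Hence $T_*$ is diagonalisable on this quotient.

Let $Q\in\mathcal V_0\setminus\mathcal N$ represent an eigenvector with eigenvalue $\lambda$. Since $\mathcal AQ\subseteq\mathbb CQ+\mathcal N$ and $Q\notin\mathcal N$, the sequence $Q(X(t))$ is not negligible. With $v(t)=(U(t),W(t+1))$,
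$$Q(X(t+1))-\lambda Q(X(t))=(T_{v(t)}Q-\lambda Q)(X(t)).$$
The right side is negligible, because $T_{v(t)}Q-\lambda Q$ lies in $\mathcal N$ and its norm grows at most polynomially.

If $|\lambda|<1$, solving this recursion forwards makes $Q(X(t))$ negligible. If $|\lambda|>1$, solving it backwards does the same, since $Q(X(t))$ grows at most polynomially. Hence $|\lambda|=1$. It follows that $Q(X(t))=c_Q\lambda^t$ up to a negligible term, with $c_Q\ne0$.

The number $c_Q$ is linear in $Q$ on each eigenspace, so every eigenspace is one-dimensional. Let $Q_1,\dots,Q_e$ represent an eigenbasis. The projection onto each $Q_i$, modulo $\mathcal N$, is given by a polynomial in $T_*$. Apply it to $P\in\sum_ib_iQ_i+\mathcal N$ and use (13). This gives $C\|P\|_{X(t)}\ge|b_i||c_{Q_i}|-\varepsilon_t|P|$ for each $i$, which proves (14).

*Step 4: proof of (i).* Write $P\in\mathcal V$ as $P_{-1}+P_0+\dots+P_{N-1}$, with $P_{-1}\in\mathcal N$ and $P_i\in\mathcal V_i\cap\mathcal V_{i-1}^\perp$. Put $a_i=|P_i|$ for $i\ge0$.

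On $\mathcal V_i\cap\mathcal V_{i-1}^\perp$, the expression $\max\{\operatorname{dist}(BP_i,\mathcal N):B\in\mathcal R^i,\ |B|\le1\}$ is a norm. So some such $B$ has $\operatorname{dist}(BP_i,\mathcal N)\ge ca_i$. The polynomial $B(P_{-1}+\dots+P_i)$ lies in $\mathcal V_0$ and equals $BP_i$ modulo $\mathcal N$. By (11), (13) and (14), for $s\ge s_0$ and $t\le s$,
$$\|P\|_{X(t)}\ge\|BP\|_{X(t)}\ge c\Big(a_i-Ks^{p\ell}\sum_{l>i}a_l\Big)-\varepsilon_t|P|.$$

Take $P=P_{\zeta,\beta}$ and insert this into (10). The last term contributes at most $C|\zeta|\le C|\zeta|_{G(s)}$, because $\sqrt s\sup_{t\ge s/2}\varepsilon_t$ is bounded. Thus
$$C|\zeta|_{G(s)}\ge\sqrt s\Big(a_i-Ks^{p\ell}\sum_{l>i}a_l\Big).$$

Apply Lem. 6 with $p\ell$ in place of $p$ and with $k=N-1$. Take $p$ from Thm. 1 and $\eta=(2p\ell+1)^{-\binom{n+\ell}{n}}$, noting that $N\le\binom{n+\ell}{n}$. For $t^\eta\ge2s_0$ and all $\zeta$, we get
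$$|\zeta|_{G(t)}\ge c\,t^{\eta/2}\max_\beta\operatorname{dist}(P_{\zeta,\beta},\mathcal N). \tag{15}$$

The maximum in (15) is a seminorm of $\zeta$. On its kernel, $\zeta^\top Z(t)$ is negligible. Off its kernel, $|\zeta|_{G(t)}\to\infty$. The kernel is therefore $\mathcal D$, and the seminorm is at least $c|\operatorname{proj}_{\mathcal D^\perp}\zeta|$. Now (12) proves (i) on $\mathcal E_\delta$, and $\delta$ is arbitrary.

*Step 5: proof of (ii).* Suppose $(T_{\mathbf v}-T_{\mathbf v'})Q=0$ for all words of equal length. Then $Q$ is constant on the set in Def. 2, so $Q$ is a constant polynomial.

If $\mathcal N\ne\{0\}$, a non-zero element of least weighted degree has this property. That is impossible, since $1\notin\mathcal N$. Hence $\mathcal N=\{0\}$. Every element of $\mathcal V_0$ then has the same property, so $\mathcal V_0$ consists of constants.

Consequently the chain $\mathcal V_j$ does not depend on the path, and (14) holds with $c=1$ and $\varepsilon_t=0$. All constants in Step 4 are therefore deterministic and independent of $x_0$, $\delta$ and the feedback. By linear independence, (15) becomes $\lambda_{\min}(G(t))\ge ct^\eta$. Together with (12), this proves (ii). ∎

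#### 5.2.1 Proofs of Supporting Results

**Proof of Lem. 4.** Consider polynomials in the $j$th variable of degree at most $2D'$, modulo $\nu_j$-null ones. On this finite-dimensional space the $L^1(\nu_j)$ and $L^2(\nu_j)$ norms are equivalent. The Paley–Zygmund inequality gives $\nu_j(q\ge\frac12\int q\,d\nu_j)\ge c$ for every non-negative $q$ in it.

Since $\mu_s$ has a density, $L^1(\mu_s)$ is a norm on the polynomials themselves. Translations by $|a|\le u_{\max}$ are uniformly bounded operators in this norm. Hence $\int q(a+s)\,d\mu_s(s)\ge c\int q\,d\mu_s$.

For either type of $Y_j$, it follows that $q(Y_j)\ge c\int q\,d\nu_j$ with conditional probability at least $c$. Apply this successively to
$$q_j(y)=\int Q(Y_1,\dots,Y_{j-1},y,y_{j+1},\dots,y_l)^2\,d\nu_{j+1}\cdots d\nu_l.$$
Here $\int q_1\,d\nu_1=\|Q\|^2_{L^2(\nu)}$, $\int q_j\,d\nu_j=q_{j-1}(Y_{j-1})$ and $q_l(Y_l)=Q(Y_1,\dots,Y_l)^2$. Multiplying the $l$ bounds proves the lemma. ∎

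**Proof of Lem. 5.** The interval $[s/2,s]$ contains $M\ge s/(4L)$ disjoint blocks $(t,t+L]$. Fix $\zeta$. By Azuma's inequality, the event in (9) occurs in at least $c_0M/2$ blocks, except with probability $e^{-c_0^2M/8}$. Then $|\zeta|_{G(s)}\ge c\sqrt s\,\underline\kappa(\zeta)$, where $\underline\kappa$ is the minimum in (10).

Take a union bound over an $s^{-b-1/2}$-net of the unit sphere with at most $(3s^{b+1/2})^d$ points. The total failure probability is at most $Ce^{-cs}$.

Under the stated premise, both $|\cdot|_{G(s)}$ and $\sqrt s\,\underline\kappa$ are Lipschitz with constant $s^{b+1/2}+\sqrt\gamma$. Hence $c\sqrt s\,\underline\kappa(\zeta)\le|\zeta|_{G(s)}+C$ for every unit $\zeta$. The constant is absorbed using $|\zeta|_{G(s)}\ge\sqrt\gamma$, and homogeneity gives (10). ∎

**Proof of Lem. 6.** Put $t_i=t^{\eta_i}$ and $B=2K+1$. Choose $i\in\{j,\dots,k\}$ to maximise $B^i\sqrt{t_i}\,a_i$. For $l>i$, Bernoulli's inequality gives
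$$t_l=t_i^{(2p+1)^{l-i}}\ge t_i^{1+2p(l-i)}.$$
By maximality, $t_i^{p(l-i)}a_l\le B^{i-l}a_i$. Summing gives $K\sum_{l>i}t_i^{p(l-i)}a_l\le a_i/2$.

The integer $s=\lfloor t_i\rfloor$ satisfies $s_0\le t_i/2\le s\le t$. Therefore
$$g(t)\ge g(s)\ge\frac{\sqrt{t_i}\,a_i}{2\sqrt2}\ge\frac{B^{-k}}{2\sqrt2}\,t^{\eta_j/2}a_j .\qquad∎$$

### 5.3 Proof for Example 3

**Proof of Thm. 4.** Use the system and feedback of Sec. 4.3, and let
$$P(y)=\prod_{i\le k'}\big(1-y_i/s_i^p\big)\prod_{i>k'}y_i=\zeta^\top\psi(y).$$
The entries of $\zeta$ lie in $[-1,1]$. The part of $P$ of degree $j$ is a single monomial with coefficient $1$.

By (7), every factor is bounded along the trajectory. For $i\le k'$, the $i$th factor is at most $Cs_i^{-p}$ in modulus once $t\ge s_i$. The definition of the $s_i$ gives $(s_1\cdots s_{i-1})^{2p}=s_i/\lambda$. Hence $P(y(t))^2\le C\lambda/s_i$ for $s_{i-1}\le t<s_i$, where the first interval starts at $0$. Summing over the $k'+1$ intervals,
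$$\sum_{t<T}P(y(t))^2\le C\lambda=CT^{\eta_j}.$$

We apply Le Cam's two-point method to $\vartheta=0$ and $\vartheta=\epsilon\zeta$. The inputs and all coordinates other than $z$ have the same law under both parameters. Given these, the $z(t+1)$ are independent unit-variance Gaussians whose means differ by $\epsilon P(y(t))$. The Kullback–Leibler divergence between the two laws is therefore at most $C\epsilon^2T^{\eta_j}$.

For $\epsilon=cT^{-\eta_j/2}$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/3$. The degree-$j$ coefficients of the two systems differ by $\epsilon$. So, under one of the two parameters, any estimator has $|\Delta_j(T)|\ge\epsilon/2$ with probability at least $1/3$. ∎

## 6 Conclusion

For polynomial systems, sub-exponential input-to-state growth is an algebraic property: it holds exactly for marginally stable cascades. This structure removes the need to assume excitation. RLS converges under arbitrary bounded feedback with exploration, even along divergent trajectories and with degenerate noise. For noise with a density, its exponents are optimal among all estimators.

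Several questions remain. The constants in our bounds are not explicit, the exponent in Thm. 2 is not optimised, and a factor $\sqrt{\ln t}$ separates Thms. 3 and 4. The classification also uses disturbances of every size in every coordinate. We do not know its counterpart when growth is required only for disturbances in a subspace, or only almost surely.
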